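# Smoothing Outdated Hypotheses: The Optimal Base for Online Learning with a Consistent Oracle Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification in which an unknown class of Littlestone dimension $d$ is accessible only through an oracle that fits the past data. Kozachinskiy and Steifer placed the optimal number of mistakes between $3^d$ and $O(256^d)$ and asked for the optimal base. We prove that it is $3$. By aggregating the oracle's outdated hypotheses on nested time scales, we obtain a deterministic learner that makes $O(3^d\log d\,(\log\log d)^2)$ mistakes. We also prove that an unbounded factor beyond $3^d$ is necessary when hypotheses are accessed by evaluation. Every such learner makes $\Omega(3^d\log^* d)$ expected mistakes, even with randomization and unrestricted empirical risk minimization. The previous lower bound in that model was $\Omega(2^d)$.

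## 1. Introduction

Many forecasting systems refit a model whenever new data arrive. The fitting routine is often the only practical access to the model class, so it is important to know how well one can predict with this routine alone.

If a binary class is known completely, the optimal number of mistakes is its Littlestone dimension $d$ [2]. The optimal learner computes dimensions of subclasses, which a fitting routine does not provide. Assos et al. [3] showed that a *consistent oracle*, which returns some hypothesis agreeing with the past examples, suffices for $2^{O(d)}$ mistakes. Kozachinskiy and Steifer [4] proved the upper bound $O(256^d)$ and the lower bound $3^d$. Their Open Problem 1 asks for the least $C$ for which $O(C^d)$ mistakes are achievable.

Attias, Hanneke and Ramaswami [5] allowed randomization and empirical risk minimization (ERM) on arbitrary samples. They proved lower bounds of $\Omega(2^d)$ mistakes and $\Omega(\sqrt{2^dT})$ agnostic regret. The recent works [6, 7] concern the number of oracle calls. To our knowledge, the base has remained between $3$ and $256$ for the consistent oracle, and between $2$ and $256$ for ERM. We show that it is $3$ in both models.

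Our starting point is the smoothing method of Korotin, V'yugin and Burnaev [1]. It turns one fitting routine into a growing pool of experts: each function fitted in the past goes on forecasting, and exponential weights combine the forecasts. We use the resulting regret bound in reverse. If the aggregate keeps making mistakes, then every outdated function must be wrong on almost half of them, while every function fitted later is right on all of them. A list of fitted functions can therefore be split near the two-thirds mark into two parts, each holding about a third of the list. Repeating the split produces a Littlestone tree.

Assos et al. [3] already use exponential weights over past oracle answers and establish this half-wrong, all-right pattern. The splitting argument is a weighted form of the classical extraction of a tree from thresholds [10]. Control of all sublists at once appears in the advanced sets of [4]. Our upper bound adds the sharp splitting recurrence and the nesting of pools.

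The second part of the paper shows that $O(3^d)$ itself is unattainable by learners that evaluate hypotheses at finitely many points per round. The construction borrows the ternary pattern from the lower bound of [4] and the use of hidden random points from [5]. Its new ingredient is an adversary that groups hypotheses after seeing the labels, and converts the size of the groups into a multiplicative gain.

Section 2 fixes the setting. Section 3 gives the algorithm and its mistake bound (Theorem 1). Section 4 gives the lower bound (Theorem 2) and a consequence for agnostic regret. Appendix A contains auxiliary results.

## 2. Preliminaries

Let $H\subseteq\{0,1\}^X$ be unknown to the learner. At round $t$ the learner receives $x_t\in X$, predicts a bit and observes the label $y_t$. Except in Corollary 1, some member of $H$ agrees with all labels.

The *consistent oracle* returns a member of $H$ that agrees with all examples seen so far. The *ERM oracle* accepts any finite labelled sample, not necessarily observed, and returns a member of $H$ with the fewest errors on it. Returned functions are black boxes that can be evaluated at any point, as in [3]. The learner makes finitely many calls and evaluations in each round.

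For a set $A$ of functions, its two *sides* at $x$ are $\{g\in A:g(x)=0\}$ and $\{g\in A:g(x)=1\}$. The Littlestone dimension $L(A)$ is defined recursively. We set $L(\emptyset)=-1$, and $L(A)\ge0$ for nonempty $A$. For $k\ge0$, we have $L(A)\ge k+1$ exactly when both sides at some point have dimension at least $k$. Equivalently, for $k\ge0$,

$$
L(A)\le k\iff\text{at every point, some side of }A\text{ has dimension less than }k. \tag{1}
$$

The dimension is monotone under inclusion, and $L(A)\le\log_2|A|$ for nonempty $A$. It is unchanged by repeating functions, repeating points, or adding points at which $A$ is constant. We assume $L(H)\le d$. Asymptotic notation refers to large $d$, and $\log^*$ is the iterated logarithm.

We use the standard bound for exponential weights [8, Theorem 2.2]. Suppose that $N$ experts start with equal weights, and that an expert with loss $l\in[0,1]$ has its weight multiplied by $e^{-\eta l}$. After $s$ steps, the sum of the weighted average losses exceeds the total loss of any expert by at most

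$$
\frac{\ln N}{\eta}+\frac{\eta s}{8}. \tag{2}
$$

## 3. Algorithm for Combining Outdated Hypotheses

We derive the main recurrence before stating the algorithm. Fix $n\ge6$ and a list of at most $2^n$ functions, with repetitions allowed.

A *voting phase with parameter $n$* starts from equal weights and predicts by weighted majority. After each of its mistakes, it multiplies the weight of every erring function by $e^{-2/n}$. It makes no other updates, and it ends after $n^3$ mistakes.

At each mistake, at least half of the weight is on erring functions. Apply (2) to these rounds with $\eta=2/n$. The bound is at most $n^2(\ln2)/2+n^2/4\le0.6n^2$. Hence, in a completed phase, every function in the list errs on at least a fraction

$$
p=\frac12-\frac{0.6}{n}
$$

of the mistake rounds. By averaging, for every sublist $B$ there is an example of the phase on which at least $p|B|$ members of $B$ err. Also, $1/p\le2+3/n$.

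Now let a list $P$ of at most $2^n$ functions be built in stages. Stage $i$ appends a block $P_i$ of functions obtained from the oracle after stage $i-1$ ended. It then completes a voting phase on $P_1,\dots,P_i$.

Let $U_k$ be the largest size of a sublist of $P$ of dimension at most $k$, so that $U_{-1}=0$. Let $b_k$ bound the same quantity for each single block. We claim that, for $k\ge0$,

$$
U_k\le3\left(1+\frac1n\right)U_{k-1}+b_k. \tag{3}
$$

Take a sublist $A$ with $L(A)\le k$. Write $A_i$ for its part in $P_i$, and use $A_{<i}$, $A_{\le i}$ and $A_{>i}$ for the corresponding unions. If $p|A|\le U_{k-1}$, then $|A|$ satisfies the required bound. Otherwise let $i$ be the first index with $p|A_{\le i}|>U_{k-1}$.

On some example of phase $i$, more than $U_{k-1}$ members of $A_{\le i}$ err. The erring side of $A$ thus has dimension at least $k$. By (1), the other side has dimension less than $k$. That side contains $A_{>i}$, since these functions were fitted after the example was seen. Therefore

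$$
|A|=|A_{<i}|+|A_i|+|A_{>i}|\le U_{k-1}/p+b_k+U_{k-1},
$$

which proves (3).

With one function per block, each new function would cost $n^3$ mistakes. To spread this cost over many functions, we build the blocks by the same procedure on a smaller scale.

---

**Algorithm 1**

Run Pool$(65)$, Pool$(66)$, … in succession, where Pool$(n)$ is the following procedure.

**IF** $n\le64$, call the oracle once and return $2^n$ copies of its answer.

**ELSE** set $m=\lceil4\log_2n\rceil$ and start with an empty list $P$.

**FOR** $i=1,\dots,2^{n-m}$

1. Run Pool$(m)$ and append its output to $P$.
2. Run a voting phase with parameter $n$ on $P$.

**ENDFOR**

Return $P$.

---

The algorithm is deterministic and does not use $d$. A call to Pool$(n)$ need not terminate, because the learner may stop making mistakes. If it terminates, it returns $2^n$ functions. A voting phase separates any two oracle calls, so the number of calls is at most the number of mistakes plus one.

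**Theorem 1.** *With a consistent oracle for a class of Littlestone dimension at most $d$, Algorithm 1 makes*

$$
O\big(3^d\log d\,(\log\log d)^2\big)
$$

*mistakes.*

*Proof.* We first show that Pool$(n)$ makes at most $(1-1/n)2^n$ mistakes, whether or not it terminates. For $n\le64$ it makes none. For $n>64$ we have $25\le m\le n/2$. By induction, the number of mistakes divided by $2^n$ is at most

$$
1-\frac1m+\frac{n^3}{2^m}\le1-\frac2n+\frac1n=1-\frac1n.
$$

Define $\lambda(n)=2^n$ for $n\le64$, and $\lambda(n)=3m\lambda(m)$ otherwise. We next show that, for $k\ge0$, every sublist of the output of Pool$(n)$ with dimension at most $k$ has size at most $\lambda(n)3^k$.

This is immediate if $n\le64$ or $k>n$. In the remaining case, induction on $n$ lets us use (3) with $b_i=\min\{\lambda(m)3^i,2^m\}$. Unrolling (3) gives

$$
\frac{U_k}{3^k}\le\left(1+\frac1n\right)^k\sum_{i=0}^k\frac{b_i}{3^i}
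\le e\left(m\lambda(m)+\frac32\Big(\frac23\Big)^m\right)\le3m\lambda(m),
$$

as required.

Since $3m^2\le n$ for large $n$, induction gives $\lambda(n)=O(n)$. Substituting this into the definition gives $\lambda(n)=O(\log^2n)$. Substituting again gives

$$
\lambda(n)=O\big(\log n\,(\log\log n)^2\big). \tag{4}
$$

The whole output has dimension at most $d$. Hence Pool$(n)$ can terminate only if $2^n\le\lambda(n)3^d$. Let $n_*$ be the largest integer satisfying this inequality. Then $64\le n_*=O(d)$, and the algorithm never gets beyond Pool$(n_*+1)$. Its total number of mistakes is at most

$$
\sum_{n\le n_*+1}2^n\le4\cdot2^{n_*}\le4\lambda(n_*)3^d.
$$

Now apply (4). $\triangle$

The proof uses only the dimension of the returned functions. It therefore also applies to the perfect-information game of [4], in which the learner sees each returned function in its entirety. That game supplies its first function after the first round, which costs at most one extra mistake. Together with the lower bound $3^d$ of [4], Theorem 1 shows that every base $C>3$ is achievable in that game and no base $C<3$ is.

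## 4. Lower Bound for Unrestricted Oracles

In this section we construct long tables of small dimension whose labels can be chosen freely, one at a time.

A *scheme* of length $N$ with $j$ colour bits assigns a binary table to every label sequence $y_1,\dots,y_N$. The table has $N$ rows and columns $x_1,\dots,x_N,z_1,\dots,z_j$. Row $t$ obeys the following rules.

- Its entry at $x_s$ is $y_s$ for $s\le t$.
- Its entry at $x_s$ for $s>t$ is chosen by the scheme and depends only on $y_1,\dots,y_{s-1}$.
- Its entries at $z_1,\dots,z_j$ form its *colour* and may depend on all the labels.

Row $t$ supplies two functions $g_{t,0}$ and $g_{t,1}$, obtained by setting its entry at $x_t$ to $0$ and to $1$. One of them is the row itself. We say that a function *errs* at $x_s$ if its value there differs from $y_s$.

A *subcube* of $\{0,1\}^j$ fixes some coordinates and leaves the others free. A scheme has *order* $\ell\ge0$ if, for every label sequence, every $t$, and every subcube $Q$ with $f$ free coordinates,

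$$
L\big(\{g:\ g\text{ has colour in }Q\text{ and errs at }x_t\}\big)<f+\ell. \tag{5}
$$

By (1), a scheme of order $\ell$ without colour bits always yields a class of dimension at most $\ell$. The scheme of length zero has every order.

**Composition of schemes.** The first lemma removes a colour bit at the price of one unit of order.

**Lemma 1.** *Let $S$ and $S'$ be schemes of order $\ell$ with $j+1$ and $j$ colour bits, respectively. There is a scheme of order $\ell+1$ with $j$ colour bits whose length is the sum of their lengths.*

*Proof.* Run $S$ and then $S'$. At every $x$-column of $S'$, give each row of $S$ the value of its last colour bit. This bit is determined before $S'$ starts. Keep the first $j$ colour bits of every row.

On the functions of either part, the added columns are constant or repeat an old column. The dimension bounds for each part therefore remain valid.

Let $Q\subseteq\{0,1\}^j$ have $f$ free coordinates. At an $x$-column of $S$, only functions of $S$ can err. Those with colour in $Q$ have their original colours in a subcube with $f+1$ free coordinates. So the erring set has dimension less than $f+\ell+1$.

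At a column $x_t$ of $S'$, the erring set is $B\cup E$. Here $B$ consists of the functions of $S$ with original colour in $Q\times\{1-y_t\}$. The set $E$ consists of functions of $S'$ and satisfies $L(E)<f+\ell$. We prove $L(B\cup E)\le f+\ell$ by induction on $f$, checking (1) at every column.

- At an $x$-column of $S$, the erring side lies in $B$ and has dimension less than $f+\ell$, by (5) for $S$.
- At an $x$-column of $S'$, the set $B$ is constant, so one side lies in $E$.
- At a fixed colour coordinate, one side is empty.
- At a free colour coordinate, each side has the same form with $f-1$ free coordinates, and induction applies.

This establishes (5) with $\ell+1$ in place of $\ell$. $\triangle$

Starting from schemes of bounded order with $j$ colour bits and $2^j$ rows, $D$ levels of composition give length $\sum_j\binom Dj2^j=3^D$. To exceed this, we need many rows of each colour while keeping the order bounded.

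**Grouping in hindsight.** The rows that will share a colour are selected after the labels are known.

**Lemma 2.** *For every $K\ge1$ there are a scheme without colour bits, of length $N_K$, and an integer $W_K\le2N_K/K$ with the following property. For every label sequence, the rows can be partitioned into exactly $W_K$ groups of at most $K$ rows, and the functions supplied by each group have dimension at most $2$. Moreover, $N_1=1$ and $N_{K+1}\le16^{N_K}$.*

*Proof.* We maintain the invariant that every group has a distinguished row, its *head*, and that at each column at most one row of the group differs from the head. At most three functions of the group then differ from the head at any column $x_t$: two from the exceptional row and one from row $t$. Three functions have dimension at most $1$, so (1) gives the bound $2$.

For $K=1$ take a single row. Given the scheme for $K$, put

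$$
N=N_K,\qquad W=W_K,\qquad J=4^N,\qquad R=(J-1+2^N)W.
$$

Spend $R$ rounds creating *reserve* rows, choosing all unconstrained entries in those rounds to be zero. Then run the given scheme $J$ times. Each run will use up $W$ reserve rows, so at least $2^NW$ are unused before any run.

Before a run, assign each of the $2^N$ binary patterns on its columns to $W$ unused reserve rows. All other earlier rows receive zeros on these columns. After the run, add to each of its $W$ groups a different unused reserve row whose pattern equals that of the head. This is possible because at most $W$ groups need the same pattern. At the end, the unused reserve rows become singleton groups.

We check the invariant for an enlarged group. Before its run, the old members all agree with the labels, so only the reserve row can differ from the head. During the run, the reserve row agrees with the head. After the run, all members are zero.

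We have $W_{K+1}=R$ and $N_{K+1}=R+JN\le3N4^N\le16^N$. Since $N2^{-N}\le1/2$,

$$
\frac{N_{K+1}}{W_{K+1}}=1+\frac NW\cdot\frac{J}{J-1+2^N}
\ge1+\frac NW(1-2^{-N})\ge\frac NW+\frac12.
$$

Thus $N_K/W_K\ge K/2$ for every $K$. $\triangle$

Different groups in one copy of this scheme may interact in complicated ways. The next lemma, proved in Appendix A, arranges many copies so that this interaction costs only an absolute constant.

**Lemma 3.** *For every $K\ge1$ and every $j\ge j_K:=256(81^K+N_K)$, there is a scheme with $j$ colour bits, order $4$, and length at least $K2^j/4$.*

**Theorem 2.** *Let $X=[0,1]$ and let $d$ be sufficiently large. For every randomized learner there are a finite class of Littlestone dimension at most $d$, an ERM oracle for it, and a realizable sequence on which the learner makes $\Omega(3^d\log^*d)$ mistakes in expectation. The implied constant is absolute.*

*Proof.* Put $D=d-4$ and take the largest $K$ with $2j_K\le D$. By Lemma 2, $j_K$ is bounded by a tower of twos of height $O(K)$. Hence $K=\Omega(\log^*d)$.

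Let $S_{j,0}$ be the scheme of Lemma 3 for $j\ge j_K$, and the empty scheme otherwise. Obtain $S_{j,i+1}$ by applying Lemma 1 to $S_{j+1,i}$ and $S_{j,i}$. Then $S_{0,D}$ has order $d$, and its length satisfies

$$
N\ge\frac K4\sum_{j\ge D/2}\binom Dj2^j\ge\frac K8\,3^D.
$$

The last inequality follows by pairing the terms $j$ and $D-j$.

Draw $x_1,\dots,x_N$ uniformly from $[0,1]$ and $y_1,\dots,y_N$ uniformly from $\{0,1\}$, all independently. Let $H$ consist of the functions of the resulting table, extended by zero elsewhere. Then $L(H)\le d$, and $g_{N,y_N}$ agrees with all labels. The oracle returns the first minimizer in the order $g_{1,0},g_{1,1},g_{2,0},g_{2,1},\dots$

Let period $t$ last from the presentation of $x_t$ until the presentation of $x_{t+1}$. Any initial queries belong to period $1$. Consider an auxiliary run in which all calls and evaluations in period $t$ are answered from the first $t$ rows and columns, extended by zero.

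In this run, everything seen before $y_t$ is revealed is determined by $x_1,\dots,x_t$, by $y_1,\dots,y_{t-1}$ and by the learner's coins. Each prediction is therefore wrong with probability $1/2$.

The finitely many points queried in period $t$ of the auxiliary run are independent of $x_{t+1},\dots,x_N$, so almost surely they avoid these future points. Away from the future points, every $g_{s,b}$ with $s>t$ coincides with $g_{t,y_t}$, which precedes it in the oracle's order. Thus the true run almost surely coincides with the auxiliary run.

The expected number of mistakes is consequently $N/2$. Some fixed choice of points and labels gives at least this expectation over the learner's coins. $\triangle$

For deterministic learners, any infinite domain suffices. In the auxiliary run, choose each $x_{t+1}$ among the points not yet shown or queried, and choose each label opposite to the prediction.

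**Agnostic regret.** When the labels are arbitrary, the regret is the learner's number of mistakes minus that of the best member of $H$.

**Corollary 1.** *Let $X=[0,1]$, let $d$ be sufficiently large, and let $T\ge3^d\log^*d$. The minimax expected regret over $T$ rounds, with an ERM oracle for an unknown class of Littlestone dimension at most $d$, is*

$$
\Omega\Big(\sqrt{3^d\,T\log^*d}\Big)\qquad\text{and}\qquad
O\Big(\sqrt{3^d\,T\log T\log d}\;\log\log d\Big).
$$

*Proof.* The reduction of [9] (see also [3, Appendix B.1]) takes a deterministic learner that is defined on all sequences and makes at most $M$ mistakes on realizable ones. It returns a learner with expected regret $O(\sqrt{MT\log T})$. With an ERM oracle, Algorithm 1 is defined on all sequences, so Theorem 1 gives the upper bound.

For the lower bound we repeat points, as in [5]. Truncate the scheme in Theorem 2 to a length $N\le T$ with $N=\Omega(3^d\log^*d)$. Divide the $T$ rounds into $N$ blocks of length at least $\lfloor T/N\rfloor$. In block $t$, present $x_t$ with independent fair labels, and let $y_t$ be their majority, with ties resolved to zero.

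The same auxiliary run shows that the learner's expected loss is $T/2$. A sum of $s$ independent fair signs has expected absolute value $\Omega(\sqrt s)$. Hence $g_{N,y_N}$ has expected loss $T/2-\Omega(\sqrt{NT})$. $\triangle$

## 5. Conclusion

Aggregating outdated hypotheses achieves the optimal base for online classification with a fitting oracle. That base is $3$, which answers the question of Kozachinskiy and Steifer about the optimal exponent. Neither randomization nor unrestricted ERM queries lower it.

With black-box hypotheses, the optimal mistake bound is $3^d$ times a factor between $\Omega(\log^*d)$ and $O(\log d\,(\log\log d)^2)$. In particular, there is no least $C$ admitting an $O(C^d)$ bound. We have not determined the exact growth of this factor.

Theorem 2 does not cover strategies that inspect a returned function on its entire infinite domain, as the formal game of [4] permits. For those strategies the base is also $3$, but whether $O(3^d)$ is attained remains open.

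## Appendix A. Auxiliary results

**Two counting facts.**

**Lemma 4.** *Suppose that each of $G\ge1$ sets of functions has dimension at most $2$, and that at every point at most one of the sets is nonconstant. Then their union has dimension at most $\lceil\log_2G\rceil+2$.*

*Proof.* The case $G=1$ is the hypothesis. For $G\ge2$, at every point some side of the union meets at most $\lfloor(G-1)/2\rfloor+1=\lceil G/2\rceil$ of the sets. The hypothesis passes to subsets. By induction, that side has dimension at most $\lceil\log_2G\rceil+1$. Apply (1). $\triangle$

**Lemma 5.** *In a subcube with $f\ge4q^2$ free coordinates, at most $2^{f+1}/q$ points have a prescribed number of ones modulo $q$.*

*Proof.* Put $p_i=\binom fi2^{-f}$, extended by zero to all integers. This sequence is unimodal with a mode $\mu$, and $p_\mu\le f^{-1/2}$. Consider the indices $i$ in one residue class.

If $i\le\mu-q+1$, bound $p_i$ by the average of $p_i,\dots,p_{i+q-1}$. If $i\ge\mu+q$, bound it by the average of $p_{i-q+1},\dots,p_i$. These ranges are disjoint, and at most two indices of the class remain. The class therefore has total mass at most $1/q+2f^{-1/2}\le2/q$. $\triangle$

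**Proof of Lemma 3.** Put $W=W_K$, $q=3^K$ and $f_0=4q^2$.

*Construction.* Divide the colours in $\{0,1\}^j$ into $q$ *types* according to their number of ones modulo $q$. Name the types by the words of $\{0,1,2\}^K$, ordered lexicographically.

A *palette* is a set of $W$ colours of one type with pairwise Hamming distances greater than $f_0$. A Hamming ball of radius $f_0$ has at most $V=(j+1)^{f_0}$ points. So we can greedily remove a palette from a type as long as at least $WV$ of its colours remain.

Since $j\ge j_K$ and $\log_2(j+1)\le2\sqrt j$, we have

$$
\log_2V\le4\cdot9^K\cdot2\sqrt j\le j/2,\qquad \log_2(qW)+1\le j/2.
$$

Thus at most $qWV\le2^{j-1}$ colours are left over, and we obtain at least $2^{j-1}/W$ disjoint palettes.

For each palette run one copy of the scheme of Lemma 2, called a *window*. Give its $W$ groups the $W$ colours of the palette, one colour per group. The rows and $x$-columns of a window inherit the palette's type. Run the windows in nondecreasing order of type. The total length is at least $2^{j-1}N_K/W\ge K2^j/4$.

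It remains to define a row of type $\tau$ at a column of a later window of type $\sigma$. The entry is $0$ if $\tau=\sigma$. Otherwise it is $\tau_i$, where $i$ is the first position at which the words differ. This is a bit, because $\tau_i<\sigma_i\le2$. Every group is constant at every column outside its own window.

*Small subcubes.* Suppose that $Q$ has $f\le f_0$ free coordinates. It contains at most one colour from each palette. Hence Lemma 4 applies to any collection of groups with colours in $Q$. There are at most $2^f$ such groups, so their union has dimension at most $f+2$. This proves (5) with $\ell=4$ for these subcubes.

*Staircases.* An *interval of height $r$* is the set of the $3^r$ types with a given prefix of length $K-r$. For $-1\le r\le K-1$, a *staircase of height $r$* is a set

$$
\Sigma=I_1\cup\dots\cup I_s\cup\{\sigma\},\qquad s\ge0,
$$

whose parts are disjoint and listed in increasing order, and whose intervals $I_1,\dots,I_s$ have heights $r\ge r_1>\dots>r_s\ge0$. It contains at most $3^{r+1}$ types. We use the following fact.

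$(*)$ If a column $x_t$ has its type $\sigma$ in an interval $I$ of height $r$, then the functions with types in $I$ that err at $x_t$ have their types in a staircase of height $r-1$.

Indeed, functions of types after $\sigma$ do not err. A type $\tau<\sigma$ in $I$ first differs from $\sigma$ at some position $i>K-r$, and its functions err exactly when $\tau_i=1-y_t$. For each $i$, these types form at most one interval, of height $K-i$. As $i$ increases, the intervals move later and their heights decrease. Appending $\sigma$ proves $(*)$.

*Large subcubes.* Let $A(\Sigma,Q)$ be the set of functions with type in $\Sigma$ and colour in $Q$. We show that, if $\Sigma$ is a staircase of height $r$ and $Q$ has $f\ge f_0$ free coordinates, then

$$
L\big(A(\Sigma,Q)\big)\le f+r-K+4. \tag{6}
$$

The right-hand side is positive. We use induction on $f+r$, treating two cases directly. Recall that each colour belongs to at most one group.

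If $s=0$, there is a single type. By Lemma 5 and the inequality $K\le(3/2)^K$, the set has at most

$$
2K\cdot2^{f+1}3^{-K}\le2^{f-K+2}
$$

functions. Since $r\ge-1$, this implies (6).

If $f=f_0$, Lemma 5 bounds the number of groups in the set by

$$
2^{f+1}3^{r+1-K}\le2^{f+r-K+2}.
$$

Lemma 4 applies as it did for small subcubes, and gives (6).

Now let $s\ge1$ and $f>f_0$. We check (1) at every column.

- At a fixed colour coordinate, one side is empty.
- At a free colour coordinate, each side is $A(\Sigma,Q')$ for a subcube $Q'$ with $f-1$ free coordinates.
- At an $x$-column whose type precedes $I_1$, no function of the set errs.
- At an $x$-column whose type lies in $I_1$, only functions with types in $I_1$ can err. By $(*)$, the erring side lies in $A(\Sigma',Q)$ for a staircase $\Sigma'$ of height $r-1$.
- At an $x$-column whose type follows $I_1$, all functions with types in $I_1$ agree, because the first difference occurs in their common prefix. One side therefore lies in $A(\Sigma\setminus I_1,Q)$, and $\Sigma\setminus I_1$ is a staircase of height $r-1$.

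In each case one side is empty or has, by induction, dimension at most $f+r-K+3$. This proves (6).

Finally, apply $(*)$ to the interval of all types. At any $x_t$, the erring functions with colour in $Q$ lie in $A(\Sigma,Q)$ for a staircase $\Sigma$ of height $K-1$. By (6), their dimension is at most $f+3$. Hence (5) holds with $\ell=4$ for all subcubes. $\triangle$
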